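# Sign patterns of Mercer kernels that make absolute integrability necessary for RKHS stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) on the positive real line is stable if all its elements are absolutely integrable. Absolute integrability of its Mercer kernel is sufficient for stability. It is known to be necessary for nonnegative kernels, but not in general. This note determines all the sign patterns for which it is necessary: they are those that, beyond some instant, can be realized by linear classifiers with a positive margin. Every other pattern is that of a smooth stable kernel which is not absolutely integrable. If no kernel section vanishes on an interval, the condition reduces to eventual nonnegativity, a rigidity that fails in discrete time. We also measure the gap when the sections change sign a bounded number of times. For a bounded stable kernel of this kind, the absolute integral over $[0,R]^2$ is $o(\log R)$, and this rate is optimal.

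## 1 Introduction

Each positive semidefinite kernel $K$ determines a unique RKHS $\mathcal H$ [1]. Starting from [16], these spaces have been used as model classes for impulse response estimation, see the survey [17]. For this purpose one wants $\mathcal H$ to be *stable*, i.e. contained in $\mathcal L_1$, so that every candidate system is BIBO stable. Below, kernels are real and Mercer (continuous) on $\mathbb R_+^2$, with $\mathbb R_+=[0,\infty)$.

By [5,7], stability is equivalent to $\|K\|_{\infty,1}<\infty$, where $\|K\|_{\infty,1}$ is the norm of the kernel operator from $\mathcal L_\infty$ to $\mathcal L_1$. A simpler sufficient condition is
$$
\|K\|_1:=\int_{\mathbb R_+^2}|K(s,t)|\,ds\,dt<\infty. \tag{1}
$$
For nonnegative kernels, (1) is also necessary [7,17]. Bisiacco and Pillonetto showed that in general it is not, first in discrete time [2] and then for Mercer kernels [4]. Relations with other kernel classes are studied in [3,10,15].

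The counterexample in [4] has signs designed for the purpose. Kernels for oscillating responses [6] come instead with simple signs, like those of $\cos\omega(s-t)$. This suggests the question: *when do the signs of a Mercer kernel allow one to conclude that it is unstable because (1) fails?*

Call $\sigma=\operatorname{sign}K$, with values in $\{-1,0,1\}$, the *pattern* of $K$. A pattern is *conclusive* if every stable Mercer kernel with that pattern satisfies (1). It has a *margin on $(T,\infty)$* if there are $\delta>0$ and vectors $a_s,b_t$ in the unit ball of a real Hilbert space such that
$$
\sigma(s,t)\langle a_s,b_t\rangle\ge\delta\qquad\text{whenever } s,t>T \text{ and } \sigma(s,t)\ne0. \tag{2}
$$

**Theorem 1.** *The pattern $\sigma$ of a Mercer kernel is conclusive if and only if it has a margin on $(T,\infty)$ for some $T$. Otherwise, there is a stable $C^\infty$ kernel with pattern $\sigma$ that violates (1). This kernel can be taken bounded if $\sigma(s+\tau,t+\tau)\equiv\sigma(s,t)$ for some $\tau>0$.*

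For three large classes the test becomes explicit. The *nodal intervals* of a section $K(s,\cdot)$ are the connected components of the set where it is nonzero. A *tree of depth $d$* consists of instants $s_w$, indexed by the sign strings $w$ of length less than $d$, and instants $t_x$, indexed by $x\in\{\pm1\}^d$, such that
$$
\sigma(s_{x_1\dots x_{j-1}},t_x)=x_j\qquad\text{for all $x$ and } j=1,\dots,d.
$$

**Theorem 2.** *Let $K$ be a Mercer kernel with pattern $\sigma$.*

*(a) If no section vanishes on an open interval, $\sigma$ is conclusive if and only if $K\ge0$ on $(T,\infty)^2$ for some $T$.*

*(b) If $K$ is real analytic on $\mathbb R_+^2$, $\sigma$ is conclusive if and only if $\epsilon(s)\epsilon(t)K(s,t)\ge0$ on $(T,\infty)^2$ for some $T$ and some function $\epsilon$ with values $\pm1$.*

*(c) If the sections have a uniformly bounded number of nodal intervals, $\sigma$ is conclusive if and only if, for some $T$, the trees with all instants in $(T,\infty)$ have bounded depth.*

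So, in class (a), the known result on nonnegative kernels is the only one of its kind, up to an initial interval. For instance, there is a bounded smooth stable kernel that violates (1) and has everywhere the sign of $\cos(s-t)$.

Few oscillations thus do not close the gap, but they make it small. A section has *at most $k$ sign changes* if it does not take strictly alternating signs at $k+2$ increasing instants. Let $\Lambda(k,N)$ be the supremum of $\|K\|_1$ over the Mercer kernels that have at most $k$ sign changes in each section and satisfy
$$
\|K\|_{\infty,1}\le1,\qquad \int_0^\infty\sqrt{K(t,t)}\,dt\le\sqrt N .
$$
The last integral is the one studied in [10]. Without any sign restriction, these constraints give $\|K\|_1\le\sqrt N$.

**Theorem 3.** *(a) For every integer $k\ge1$ and every $N\ge k$,*
$$
\frac{\sqrt k}{4\pi}\Big(1+\ln\frac Nk\Big)\le\Lambda(k,N)\le5\sqrt k\,\Big(1+\ln\frac Nk\Big).
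$$

*(b) If $K$ is bounded and stable, with at most $k$ sign changes in each section, then $\int_{[0,R]^2}|K|=o(\ln R)$. For every positive function $\eta(R)\to0$ there is such a kernel, with $k=1$, for which this integral is not $O(\eta(R)\ln R)$.*

Several ingredients are borrowed. The passage from matrices to kernels is a smooth version of that in [4]. The duality between margins and matrix norms in Section 2.2 is, for finite sign matrices, the equivalence of margin and discrepancy due to Linial and Shraibman [12]. The trees are Littlestone's [13], and their depth is bounded by Novikoff's perceptron argument [14]. Results in the spirit of Theorem 2(c) are known for interval graphs and related graph classes [9]. The logarithm produced by Hilbert matrices goes back to [11], and its role for margins is studied in [8].

## 2 The characterization

We first fix notation and recall the results that will be used. For a bounded measurable $u$ with compact support, let $y_u=\int K(\cdot,t)u(t)\,dt$. Then $y_u\in\mathcal H$ and $\langle f,y_u\rangle_{\mathcal H}=\int fu$. Taking suprema over such inputs with $|u|,|v|\le1$, one has
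$$
\|K\|_{\infty,1}=\sup_{u,v}\iint K(s,t)u(s)v(t)\,ds\,dt=\sup_u\|y_u\|_{\mathcal H}^2 .
$$
Since $|y_u(s)|\le\sqrt{K(s,s)}\,\|y_u\|_{\mathcal H}$, it follows that
$$
\int_0^\infty|K(s,t)|\,dt\le\sqrt{K(s,s)\,\|K\|_{\infty,1}}. \tag{3}
$$
In particular, a stable Mercer kernel is absolutely integrable on every strip $[0,T]\times\mathbb R_+$.

For a real matrix $B$, let $\|B\|_1=\sum|B_{ij}|$, and let $\|B\|_{\infty,1}$ be the maximum of $u^\top Bv$ over sign vectors $u,v$. We need three forms of Grothendieck's theorem [18], with the Grothendieck constant bounded by 2.

- **(G1)** For vectors $a_i,b_j$ of norm at most one, $\sum B_{ij}\langle a_i,b_j\rangle\le2\|B\|_{\infty,1}$.
- **(G2)** There are probability vectors $\alpha,\beta$ such that, for all $x,y$,
$$|x^\top By|\le2\|B\|_{\infty,1}\Big(\sum\alpha_ix_i^2\Big)^{1/2}\Big(\sum\beta_jy_j^2\Big)^{1/2}.$$
- **(G3)** If $S$ is compact and $U$ is a bounded operator from $C(S)$ to a real Hilbert space, there is a probability measure $\mu$ on $S$ with $\|Uu\|^2\le\frac\pi2\|U\|^2\int u^2d\mu$ for all $u$.

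We also use Khintchine's inequality $(\sum x_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\epsilon_ix_i|$, where the $\epsilon_i$ are independent uniform signs [19].

### 2.1 Smooth kernels with prescribed signs

Let $M$ be a positive semidefinite matrix indexed by instants $t_1<\dots<t_n$. Take smooth functions $g_i\ge0$ with unit integral, disjoint compact interval supports and $g_i(t_i)>0$. Then
$$
L_M(s,t)=\sum_{i,j}M_{ij}\,g_i(s)g_j(t)
$$
is a smooth Mercer kernel, and
$$
\|L_M\|_1=\|M\|_1,\qquad\|L_M\|_{\infty,1}=\|M\|_{\infty,1},\qquad\int\sqrt{L_M(t,t)}\,dt=\sum_i\sqrt{M_{ii}}. \tag{4}
$$
The middle equality holds because $(\int g_iu)_i$ ranges over $[-1,1]^n$ when $|u|\le1$.

Now fix the pattern $\sigma$ of a Mercer kernel. The sets $\{\sigma=1\}$ and $\{\sigma=-1\}$ are symmetric and open in $\mathbb R_+^2$, and $\sigma(s,t)\neq0$ implies $\sigma(s,s)=\sigma(t,t)=1$. Call a kernel, or a matrix indexed by instants, *compatible* if each of its nonzero values has the sign prescribed by $\sigma$. No cancellation occurs in sums of compatible objects. By openness, if $M$ is compatible then so is $L_M$, provided that the supports of the $g_i$ are small enough.

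Let $\sigma(s,t)=\epsilon\ne0$. Apply this construction to $\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}$ on $\{s,t\}$, or to the matrix $(1)$ if $s=t$. The result is a compatible kernel that is nonzero near $(s,t)$. Countably many such neighborhoods cover $\{\sigma\ne0\}$. Scale the $n$-th of the corresponding kernels so that its $\mathcal L_1$ and $C^n$ norms are at most $2^{-n}$, and sum over $n$. This gives a bounded, smooth, absolutely integrable Mercer kernel $L_0$ whose pattern is exactly $\sigma$.

### 2.2 Margins and matrix norms

Define
$$
\lambda_T=\sup\frac{\|B\|_1}{\|B\|_{\infty,1}},
$$
where $B$ ranges over the nonzero compatible matrices indexed by $F\times F$, with $F\subset(T,\infty)$ finite. They need not be symmetric or positive semidefinite. If there are none, set $\lambda_T=1$. We show that
$$
\sigma\text{ has a margin on }(T,\infty)\iff\lambda_T<\infty. \tag{5}
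$$

If (2) holds, (G1) gives
$$
\delta\|B\|_1\le\sum B_{st}\langle a_s,b_t\rangle\le2\|B\|_{\infty,1}.
$$
So $\lambda_T\le2/\delta$. For this it is enough that (2) can be met on each finite $F$ separately, with the same $\delta$.

Conversely, let $\lambda_T<\infty$ and fix $F$. For any probability $q$ on the pairs in $F^2$ where $\sigma\ne0$, the matrix $(q_{st}\sigma(s,t))$ is compatible and has $\|\cdot\|_1=1$. Hence
$$
\max_{u,v\in\{\pm1\}^F}\ \sum q_{st}\,\sigma(s,t)u_sv_t\ge1/\lambda_T.
$$
By the minimax theorem, there is a distribution of $(u,v)$ such that, at all those pairs,
$$
\sigma(s,t)\,\mathbb E[u_sv_t]\ge1/\lambda_T. \tag{6}
$$
The Radon probability measures on $\{\pm1\}^{(T,\infty)}\times\{\pm1\}^{(T,\infty)}$ form a weak-* compact set. Each constraint (6) is closed, and any finite number of them can be met. So one measure meets them all. The coordinate functions $u_s,v_t$ are unit vectors in its $\mathcal L_2$ space and satisfy (2). This proves (5).

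### 2.3 A counterexample for every pattern without margin

Assume first that $\lambda_T<\infty$ for some $T$, and let $K$ be stable with pattern $\sigma$. Divide $[T,R]$ into intervals of equal length $\ell$ with midpoints $t_i$, and set $B_{ij}=\ell^2K(t_i,t_j)$. This matrix is compatible. By uniform continuity, as $\ell\to0$,
$$
\|B\|_1\to\int_{[T,R]^2}|K|,\qquad\|B\|_{\infty,1}\le\|K\|_{\infty,1}+o(1).
$$
Letting $R\to\infty$ and using (3) on the two remaining strips, we obtain
$$
\|K\|_1\le\lambda_T\|K\|_{\infty,1}+2\|K\|_{\infty,1}^{1/2}\int_0^T\sqrt{K(s,s)}\,ds<\infty.
$$
So $\sigma$ is conclusive.

Assume now that $\lambda_T=\infty$ for every $T$. Given $T$ and $\varepsilon>0$, choose a compatible $B$, indexed by instants larger than $T$, with $\|B\|_1=1$ and $\|B\|_{\infty,1}\le\varepsilon$. Replacing $B$ with $(B+B^\top)/2$ preserves these properties, because $\sigma$ is symmetric. We also delete the instants with $\sigma(s,s)=0$, whose rows and columns vanish.

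With $\alpha,\beta$ from (G2), let
$$
D=\varepsilon\operatorname{diag}(\alpha+\beta),\qquad M=D+B.
$$
Since $|x^\top Bx|\le x^\top Dx$, the matrix $M$ is positive semidefinite. It is compatible, and
$$
\|M\|_1\ge1,\qquad\|M\|_{\infty,1}\le\operatorname{tr}D+\varepsilon=3\varepsilon.
$$

By (4) and a rescaling, we can therefore construct recursively instants $T_h\uparrow\infty$ and compatible smooth Mercer kernels $L_h$, supported in $(T_h,T_{h+1})^2$, such that
$$
\|L_h\|_1=1,\qquad\|L_h\|_{\infty,1}\le2^{-h},\qquad h=1,2,\dots \tag{7}
$$
The sum $L=L_0+\sum_{h\ge1}L_h$ is locally finite, so it is a smooth Mercer kernel. Its pattern is exactly $\sigma$, and
$$
\|L\|_{\infty,1}\le\|L_0\|_1+1<\infty,\qquad\|L\|_1=\infty.
$$

Finally, suppose that $\sigma$ is invariant under the shift by $(\tau,\tau)$. Before choosing $T_{h+1}$, replace $L_h$ with the average of $m$ disjointly supported translates by positive multiples of $(\tau,\tau)$. This preserves compatibility and (7), and gives $|L_h|\le1$ for large $m$. Then $L$ is bounded. In view of (5), Theorem 1 is proved. ∎

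### 2.4 Sections that vanish on no interval

First we note that a margin excludes deep trees. Suppose that (2) holds and that there is a tree of depth $d$ in $(T,\infty)$. Choose $x_1,\dots,x_d$ successively so that each term of
$$
z=\sum_{j=1}^d x_j\,a_{s_{x_1\dots x_{j-1}}}
$$
has nonpositive inner product with the sum of the previous ones. Then $d\delta\le\langle z,b_{t_x}\rangle\le\|z\|\le\sqrt d$, so
$$
d\le\delta^{-2}. \tag{8}
$$

In Theorem 2(a) and (b), the stated conditions give (2) with $a_s=b_s=1$ and $a_s=b_s=\epsilon(s)$, respectively. So only their necessity has to be proved.

For (a), suppose that $K(s_0,t_0)<0$ for some $s_0,t_0>T$. Then $K(t_0,t_0)>0$. Choose an open interval $J\subset(T,\infty)$ around $t_0$ on which
$$
K(s_0,\cdot)<0<K(t_0,\cdot).
$$
Let $S$ be the closed interval with endpoints $s_0,t_0$. For any nonempty open interval $I\subset J$, consider
$$
S_\pm=\{s\in S:\ \pm K(s,\cdot)\ge0\text{ on }I\}.
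$$
These two sets are closed and nonempty. They are disjoint, since no section vanishes on $I$. As $S$ is connected, some $s\in S$ belongs to neither. Hence $I$ contains open intervals $I_+$ and $I_-$ on which $K(s,\cdot)$ is positive and negative, respectively.

Start from $I=J$ and repeat this splitting inside $I_+$ and $I_-$. After $d$ steps, choose one point $t_x$ in each of the $2^d$ intervals. This is a tree of depth $d$ in $(T,\infty)$, and $d$ is arbitrary. By (8), a single negative value in $(T,\infty)^2$ thus excludes a margin on $(T,\infty)$. Theorem 1 now gives (a).

For (b), we may assume $K\not\equiv0$. By analyticity, $Z=\{z:K(z,\cdot)\equiv0\}$ is locally finite. For $z\in Z$, let $m_z$ be the least order such that $\partial_s^{m_z}K(z,\cdot)\not\equiv0$. By Weierstrass' theorem, there is a real entire function $g$ whose zeros are exactly the $z\in Z$, with multiplicities $m_z$. Symmetry and the local power series of $K$ show that
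$$
K_0(s,t)=\frac{K(s,t)}{g(s)g(t)}
$$
extends analytically to $\mathbb R_+^2$. It is positive semidefinite by continuity. By the choice of the $m_z$, none of its sections vanishes identically, so (a) applies to $K_0$.

The patterns of $K$ and $K_0$ have the same $\lambda_T$. Indeed, a compatible matrix stays compatible when its instants move slightly, so they can be taken outside $Z$. Multiplying its entries by $\operatorname{sign}(g(s)g(t))$ then passes from one pattern to the other and preserves both norms.

Thus, if $\sigma$ is conclusive, $K_0\ge0$ on some $(T,\infty)^2$. This gives (b), with $\epsilon=\operatorname{sign}g$ outside $Z$ and $\epsilon=1$ on $Z$. ∎

**Remark 1.** Connectedness is essential. Consider a discrete-time kernel with all off-diagonal entries negative. For each finite principal submatrix $M$, the inequality $\mathbf 1^\top M\mathbf 1\ge0$ and an average over random signs give
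$$
\|M\|_1\le2\operatorname{tr}M\le2\|M\|_{\infty,1}.
$$
This pattern is therefore conclusive, although it has no zeros and is not eventually of the form $\epsilon_i\epsilon_j$.

**Remark 2.** In class (a), the least number of sign changes per section that allows a counterexample is two. The pattern of $(1-(s-t)^2)e^{-(s-t)^2/2}$ shows that two suffice.

Suppose instead that there is at most one, and that $K(s_0,t_0)<0$ with $s_0<t_0$. Then $K(s_0,t)<0$ for a dense set of $t>t_0$. For each such $t$, the section $K(t,\cdot)$ changes sign before $t$, so it is nonnegative after $t$. By continuity and symmetry, $K\ge0$ on $(t_0,\infty)^2$.

### 2.5 Sections with few nodal intervals

We prove Theorem 2(c). Necessity follows from Theorem 1 and (8). For sufficiency, assume that each section has at most $k$ nodal intervals and that the trees in $(T,\infty)$ have depth at most $d$.

Fix a finite $F\subset(T,\infty)$. Along $F$, each row $\sigma(s,\cdot)$ changes value at most $2k$ times. Define the *rank* of a nonempty $A\subset F$ as the largest depth of a tree in $(T,\infty)$ with all the $t_x$ in $A$. Single points have rank zero. For a matrix $X$, let $\gamma_2(X)$ be the usual factorization norm, i.e. the minimum of $\max_s\|a_s\|\max_t\|b_t\|$ over the representations $X_{st}=\langle a_s,b_t\rangle$. Set
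$$
c_0=1,\qquad c_r=1+\sqrt{4k+1}\,(c_{r-1}+1).
$$

We claim that, *if $A$ consists of consecutive points of $F$ and has rank at most $r$, there is a matrix $X^A$ on $F\times A$ that equals $\sigma$ wherever $\sigma\ne0$ and satisfies $\gamma_2(X^A)\le c_r$.*

If $r=0$, no row takes both signs on $A$. So we can take $X^A_{st}=\epsilon_s$ for suitable signs $\epsilon_s$.

Let $r\ge1$. Scan $A$ from the left, closing a piece as soon as its rank reaches $r$. This gives pieces $A_1,\dots,A_m$ of rank $r$, with $m\ge0$, and possibly a remainder of smaller rank. Detach the last point from each $A_i$. Now $A$ is partitioned into *cells* of rank less than $r$, to which the inductive hypothesis applies.

Fix $s\in F$. Its row is nonconstant on at most $2k$ of the $A_i$. It cannot be identically $1$ on one piece and identically $-1$ on another, because joining their trees at $s$ would give a tree of depth $r+1$ for $A$. Hence there are a sign $\epsilon_s$ and a family $\mathcal E_s$ of at most $4k+1$ cells outside which the row takes only the values $0$ and $\epsilon_s$. Define
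$$
X^A_{st}=\begin{cases}X^C_{st}&\text{if }t\in C\in\mathcal E_s,\\ \epsilon_s&\text{otherwise.}\end{cases}
$$
This matrix equals $\sigma$ wherever $\sigma\neq0$.

For each cell $C$, write $X^C_{st}-\epsilon_s=\langle a^C_s,b_t\rangle$ for $t\in C$, with $\|a^C_s\|\le c_{r-1}+1$ and $\|b_t\|\le1$. Use mutually orthogonal spaces for different cells. Then
$$
X^A_{st}-\epsilon_s=\Big\langle\sum_{C\in\mathcal E_s}a_s^C,\ b_t\Big\rangle\qquad(t\in A),
$$
so $\gamma_2(X^A)\le c_r$. This proves the claim.

Taking $A=F$ gives (2) on every finite $F$, with $\delta=1/c_d$. By Section 2.2, $\lambda_T\le2c_d$, so $\sigma$ is conclusive. This completes the proof of Theorem 2. ∎

**Remark 3.** Intervals of zeros do create new conclusive patterns. Let $\phi(x)=\max(1-|x|,0)$ and
$$
K(s,t)=2\phi(s-t)-\phi(s-t-c)-\phi(s-t+c),\qquad c\ge2.
$$
This is a Mercer kernel, with spectrum $\hat\phi(\omega)(2-2\cos c\omega)\ge0$.

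For $c=2$ the positive and negative lobes touch. Every distant interval is then split by a nearby section, as in Section 2.4, and the pattern is not conclusive.

For $c>2$ there is an even, smooth, compactly supported $f$ with $f(s-t)=\sigma(s,t)$ wherever $\sigma\ne0$. Write $f(s-t)=\int\psi(\omega)\cos\omega(s-t)\,d\omega$ with $\psi\in\mathcal L_1$. Expanding the cosine gives (2), so the pattern is conclusive.

### 2.6 The size of the gap

**Upper bound.** Let $K$ have at most $k\ge1$ sign changes per section. Restrict it to $S^2$, with $S$ a compact interval. Let $\gamma$ be the $(\infty,1)$-norm of the restriction, which we may assume positive, and let $\Delta=(\int_S\sqrt{K(t,t)}\,dt)^2$.

Applying (G3) to $u\mapsto y_u$ gives a probability $\mu$ on $S$ with
$$
\|y_u\|_{\mathcal H}^2\le\frac\pi2\,\gamma\int u^2d\mu. \tag{9}
$$
The inequality is preserved by bounded pointwise limits, so it holds for all bounded Borel $u$. Setting $u$ to zero on the atoms of $\mu$ does not change $y_u$. We can therefore replace $\mu$ with its normalized atomless part.

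Choose nested partitions $\mathcal P_j$ of $S$ into $k2^j$ intervals of equal $\mu$-measure, for $j\ge0$. Define
$$
x_I(s)=\int_IK(s,t)\,dt,\qquad V_j=\sum_{I\in\mathcal P_j}|x_I|,\qquad W_j=\Big(\sum_{I\in\mathcal P_j}x_I^2\Big)^{1/2}.
$$
Khintchine's inequality, applied with the inputs $\sum_I\epsilon_I1_I$, gives $\int_SW_j\le\sqrt2\,\gamma$.

For fixed $s$, the section takes both signs on at most $k$ intervals of any partition. Only these intervals of $\mathcal P_{j-1}$ contribute to $V_j-V_{j-1}$, and they contain at most $2k$ intervals of $\mathcal P_j$. By the Cauchy–Schwarz inequality,
$$
V_0\le\sqrt k\,W_0,\qquad V_j-V_{j-1}\le\sqrt{2k}\,W_j.
$$

Now stop at level $m$. Let $E_s$ be the union of the intervals of $\mathcal P_m$ on which $K(s,\cdot)$ takes both signs. Then $\mu(E_s)\le2^{-m}$. Using (9) with $u=1_{E_s}\operatorname{sign}K(s,\cdot)$, we get
$$
\int_S|K(s,t)|\,dt-V_m(s)\le\int_{E_s}|K(s,t)|\,dt=y_u(s)\le\sqrt{K(s,s)}\,\sqrt{\tfrac\pi2\gamma2^{-m}}.
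$$
Integrating in $s$ gives, for every integer $m\ge0$,
$$
\int_{S^2}|K|\le\sqrt k\,\gamma\,(\sqrt2+2m)+\sqrt{\tfrac\pi2\,\gamma\Delta\,2^{-m}}. \tag{10}
$$
If $\gamma\le1$ and $\Delta\le N$, choose $m=\lceil\log_2(N/k)\rceil$. The right side is then at most $\sqrt k\,(5+2\log_2(N/k))$. Letting $S$ increase to $\mathbb R_+$ proves the upper bound in Theorem 3(a).

**Lower bound.** Let $H$ be the Sylvester–Hadamard matrix of order $p$, a power of two. Let $C$ be the $n\times n$ matrix with
$$
C_{ij}=\frac1{i-j+1/2}.
$$
It is a section of the Toeplitz matrix with symbol $\mathrm i\pi e^{-\mathrm i\theta/2}$, $0<\theta<2\pi$, so its spectral norm is at most $\pi$. Each of its absolute row sums is at least $\sum_{l=1}^n(l-\frac12)^{-1}\ge1+\ln n$. Set $B=H\otimes C$ and
$$
M=\frac1{4\pi p^{3/2}n}\begin{pmatrix}\pi\sqrt p\,I&B\\ B^\top&\pi\sqrt p\,I\end{pmatrix}.
$$
The spectral norm of $B$ is at most $\pi\sqrt p$. Hence $M$, which has order $2pn$, satisfies $0\preceq M\preceq I/(2pn)$. It follows that
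$$
\|M\|_{\infty,1}\le1,\qquad\sum_i\sqrt{M_{ii}}=\sqrt{pn},\qquad\|M\|_1\ge\frac{\sqrt p}{2\pi}(1+\ln n). \tag{11}
$$

Each row and column of $C$ changes sign at most once, so each row of $M$ has at most $2p$ sign changes. For $p=1$ it has at most one: the first $n$ rows can only pass from positive to negative, and the last $n$ only from negative to positive. The sections of $L_M$ obey the same bounds.

Take $n=\lfloor N/p\rfloor$, with $p$ chosen as follows.

- If $k\ge2$, choose $k/4<p\le k/2$. Then $n\ge N/k$.
- If $k=1$, choose $p=1$. Then $1+\ln N\le2(1+\ln n)$.

In both cases, (4) and (11) give the lower bound in Theorem 3(a).

**Rate of divergence.** Let $K$ be as in Theorem 3(b), and let $\gamma_T$ be the $(\infty,1)$-norm of its restriction to $[T,\infty)^2$. Then $\gamma_T\to0$. Otherwise there would be $c>0$ and inputs $|u_i|\le1$, with disjoint compact supports, such that $\|y_{u_i}\|_{\mathcal H}^2\ge c$. Averaging over the inputs $\sum_{i\le n}\pm u_i$ would give $nc\le\|K\|_{\infty,1}$ for all $n$.

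Apply (10) with $S=[T,R]$ and $m=\lceil2\log_2R\rceil$. Since $K$ is bounded, $\Delta=O(R^2)$. The two remaining strips are controlled by (3), so
$$
\limsup_{R\to\infty}\frac1{\log_2R}\int_{[0,R]^2}|K|\le4\sqrt k\,\gamma_T .
$$
Letting $T\to\infty$ gives the rate $o(\ln R)$.

For optimality, choose integers $R_h\ge2R_{h-1}\ge2$ with $\eta(R_h)\le4^{-h}$. On $[R_h/2,R_h]^2$ place the kernel $2^{-h}L_M$, with $p=1$ and $n=R_h$. Use for the $g_i$ translates of one fixed function supported in $(0,1/4)$. The sum of these blocks is bounded and stable, and has at most one sign change per section. By (11), its absolute integral over $[0,R_h]^2$ is at least
$$
\frac{2^{-h}}{2\pi}\ln R_h\ge\frac{2^{h}}{2\pi}\,\eta(R_h)\ln R_h .
$$
Theorem 3 is proved. ∎

## 3 Conclusions

The signs of a Mercer kernel make absolute integrability an exact stability test precisely when they eventually have a margin. If no section vanishes on an interval, this leaves only eventual nonnegativity. The phenomenon found in [4] therefore occurs with every other pattern in that class, however simple. For bounded stable kernels, a bounded number of sign changes per section still keeps the divergence of the absolute integral below the logarithmic rate.
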